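# Recovering sparse networks from their first return time distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thapar, Lambiotte and Cantwell showed that equality of random walk first return time distributions (FRTDs) is stronger than cospectrality and weaker than isomorphism. We prove that for sparse random networks it coincides with isomorphism. First, we show that the power of a suitable prime dividing a spectral weight records a graph distance. Second, we use these distances to recover the graph in polynomial time from the mean and the first $n^{\varepsilon}$ terms of each FRTD. With high probability no other graph has the same data. Third, we apply this to the giant component of $G(n,p)$ for $(\frac12+\varepsilon)\ln n\le np\le n^{c}$, and to random networks of bounded mean degree. Finally, we show that a giant component with $np\le\frac1{38}\ln n$ is not determined by its FRTDs, so logarithmic degree is the correct scale for $G(n,p)$.

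## 1. Introduction

A network embedding replaces each node by a vector, and it is natural to ask how much of the network survives. Thapar, Lambiotte and Cantwell [11] embed a node by the distribution of the time a random walk takes to return to it. They prove that two nodes have the same first return time distribution (FRTD) exactly when they have the same spectral weights, and deduce that FRTD-equivalent graphs are cospectral. They also exhibit FRTD-equivalent graphs that are not isomorphic. They conjecture that such twins are rare, and ask how the embedding can be inverted efficiently.

Several related invariants have been studied. Returns to a single node reveal some eigenvalues but do not determine the graph [4]. For the adjacency matrix, spectral weights are the squared graph angles, and eigenvalues and angles do not determine trees [5]. Closed walks distinguish the nodes of $G(n,1/2)$ from one another [6], although this does not identify the edges. Xiang recently proved that $G(n,1/2)$ is determined by its spectrum together with that of its complement [13]. For sparse graphs, Van de Berg and Van Werde [12] showed that the giant component of $G(n,p)$ has a cospectral mate when $np\le\frac18\ln n$. They suggest that spectral determination sets in at logarithmic degree. The evidence they give excludes particular constructions of mates, such as switchings of bounded size.

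In this work we exclude all FRTD twins of a sparse random network. The result holds for a class of degree sequences and has three consequences.

First, if $(\frac12+\varepsilon)\ln n\le np\le n^c$, then with high probability every graph FRTD-equivalent to the giant component of $G(n,p)$ is isomorphic to it. This fails when $np$ is bounded away from $1$ and at most $\frac1{38}\ln n$. So the transition suggested for the spectrum does occur for the FRTD.

Second, uniqueness also holds at bounded mean degree, for example for truncated Poisson or geometric degree distributions with minimum degree six.

Finally, in both settings the embedding can be inverted in polynomial time, using only the mean and the first $n^\varepsilon$ terms of each FRTD.

The method is arithmetic. If a prime $\ell$ divides only a few degrees, the corresponding rows of the transition matrix are large in the $\ell$-adic absolute value. Eigenvectors localize at those nodes and decay by a fixed factor per step, so spectral weights give distances to a set of landmarks. The argument is an $\ell$-adic analogue of localization at high-degree nodes [1]. Recovering edges from distances to landmarks is an idea from reconstruction by distance queries [8].

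## 2. Theory

### 2.1 Notation and background

Graphs are simple and unweighted, with nodes $1,\dots,n$, with $m$ edges, and without isolated nodes. The transition matrix is $\mathbf T=\mathbf D^{-1}\mathbf A$. Let $f_i(t)$ be the probability that the walk from $i$ first returns at time $t$. Let $\mu_i$ be the mean of this distribution, and $F_i(z)=\sum_t f_i(t)z^t$. Two graphs are *FRTD-equivalent* if a bijection between their nodes preserves the FRTDs.

The spectral weights $w_i(\lambda)$ are characterized by [11]
$$\frac1{1-F_i(z)}=\sum_{t\ge0}(\mathbf T^t)_{ii}z^t=\sum_\lambda\frac{w_i(\lambda)}{1-\lambda z}.\tag{1}$$
The matrix $\mathbf T$ is diagonalizable. Right eigenvectors of distinct eigenvalues are orthogonal for the bilinear form $\langle\phi,\phi'\rangle=\sum_i d_i\phi_i\phi_i'$. If $\lambda$ is simple with eigenvector $\phi$, then
$$w_i(\lambda)=d_i\phi_i^2/\langle\phi,\phi\rangle.\tag{2}$$

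**Lemma 2.1.** *The numbers $\mu_i$ and $f_i(2)$ determine whether a graph is connected and, if it is, determine all its degrees.*

*Proof.* By Kac's lemma $\mu_i=2m_C/d_i$, where $m_C$ counts the edges in the component of $i$. So $\sum_i1/\mu_i$ is the number of components. In a connected graph,
$$\sum_i\frac{f_i(2)}{\mu_i}=\frac1{2m}\sum_i\sum_{j\sim i}\frac1{d_j}=\frac n{2m}.$$
This gives $m$, and then $d_i=2m/\mu_i$. ∎

We therefore fix the degrees. Write $\Delta=\max_i d_i$, and let $\nu=\sum_i d_i(d_i-1)/2m$ be the mean excess degree. For a prime $\ell$, put $S_\ell=\{i:\ell\mid d_i\}$.

**Definition 2.2 (admissible degrees).** Fix $0<a\le1$ and $0<\beta\le a/400$. A node is *light* if its degree is less than $\delta=\max(6,\nu^a)$. A graphical sequence of positive degrees is *admissible* if

1. at most $n^{1/2-\beta}$ nodes are light, and
2. there are five primes $\ell>\sqrt\Delta$ such that
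$$n^{4\beta}\le\#S_\ell\le n^{5\beta},\qquad \sum_{i:\ d_i\equiv b\ (\mathrm{mod}\ \ell)}d_i\le2m\,\nu^{-a}\quad\text{for every }b.$$

We use the five smallest such primes. They are odd, their squares divide no degree, and their sets $S_\ell$ are disjoint. When one prime is under discussion we write $S=S_\ell$ and call its nodes *marked*.

Fix an embedding of the algebraic numbers in $\mathbb C_\ell$. From now on $|\cdot|$ is the $\ell$-adic absolute value, with $|\ell|=1/\ell$, and
$$\eta=|\sqrt\ell|=\ell^{-1/2}.$$
Recall that $|x+y|\le\max(|x|,|y|)$, with equality if $|x|\ne|y|$. We call $x$ a *unit* if $|x|=1$, and write $x\equiv y$ if $|x-y|<1$. A polynomial whose coefficients have absolute value at most $1$ is $1$-Lipschitz on the closed unit disc. If its reduction modulo $\equiv$ is nonzero, the degree of the reduction is the number of its roots in that disc.

Until Theorem 2.10 we consider admissible sequences with $n\to\infty$ and $\Delta=n^{o(1)}$. Then $\nu\ge2m/n-1\ge4$, and $L=\log_\nu n$ tends to infinity. Set
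$$k=\lfloor L/30\rfloor,\quad \rho=\lfloor L/10\rfloor,\quad r=\lfloor(1-3\beta)L\rfloor,\quad R=\lfloor(1-11\beta)L\rfloor.$$
Since $8\beta<1/30$, for large $n$ we have
$$R-2k+\rho>r+1.\tag{3}$$

### 2.2 Typical graphs

Let $G$ be uniform among graphs with the given degrees. Equivalently, give node $i$ a set of $d_i$ half-edges and choose uniformly among the pairings that produce a simple graph. We expose pairs one at a time using a standard switching estimate [9, 7].

**Lemma 2.3.** *Condition on at most $n^{1-\beta}$ pairs. Let $e,e'$ be unpaired half-edges at distinct nodes $x,x'$ not joined by an exposed pair. Then $e$ is paired with $e'$ with probability $(1+o(1))/2m$, uniformly.*

*Proof.* Let $\mathcal A$ and $\mathcal B$ be the simple completions with and without the pair $ee'$. Given a member of $\mathcal A$, choose an oriented unexposed pair $gg'$ avoiding $x,x'$ and their neighbors, and replace $ee',gg'$ by $eg,e'g'$. There are $2m-o(m)$ choices, and the result determines both the original pairing and the choice. Hence $(2m-o(m))\#\mathcal A\le\#\mathcal B$. This proves the upper bound, whenever $o(m)$ pairs are exposed.

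Conversely, a member of $\mathcal B$ can be switched back unless $x\sim x'$ or the partners of $e,e'$ lie at equal or adjacent nodes. Expose the pairs at $x$ and its neighbors, and then the pair of $e'$. The upper bound shows that these exceptions have probability $O(\Delta^3/m)$. Each member of $\mathcal A$ arises at most $2m$ times, so $(1-o(1))\#\mathcal B\le2m\,\#\mathcal A$. ∎

Suppose $O(\ln n)$ edges are exposed. Consider paths of length at most $t\le L$ from a given node, with new edges and new interior nodes. Each interior node contributes a factor $(1+o(1))\nu$ to their expected number, which is therefore at most
$$n^{o(1)}\nu^t\ \text{ in total},\qquad n^{-1+o(1)}\nu^t\ \text{ with a prescribed last node.}\tag{4}$$
The last node may equal the first. These bounds multiply when paths are added successively.

Below, *almost surely* means with failure probability at most $n^{-\beta+o(1)}$. Balls are induced subgraphs. Given a set $U$ of at most three nodes, call a marked node $s$ *tame for $U$* if all paths of length at most $r+1$ from $s$ to nodes of $U$ have length at least $r+1-\rho$ and share their first $r+1-\rho$ edges.

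**Lemma 2.4.** *Let $S^*$ be the union of the five sets $S_\ell$. Almost surely:*

1. *Distinct nodes of $S^*$ are at distance at least $R$. Their balls of radius $k$ are trees, with at most $n^{1/2}$ nodes in total.*
2. *Distinct light nodes are at distance at least $3$, and none is adjacent to a node of $S^*$.*
3. *Every ball of radius $2\rho$ contains at most one cycle.*
4. *For each prime and each $U$, all but $O(\ln n)$ marked nodes are tame for $U$.*

*Proof.* Use (4) and Markov's inequality, suppressing factors $n^{o(1)}$. The assertions in (i) fail with probability at most $n^{10\beta-1}\nu^R$, $n^{5\beta-1}\nu^{2k}$ and $n^{5\beta-1/2}\nu^k$. Those in (ii) fail with probability at most $n^{-2\beta}$ and $n^{5\beta-1/2}$. If (iii) fails, a breadth-first tree and two extra edges give a connected subgraph with two independent cycles and at most $8\rho+2$ edges. This has probability at most $n^{-1}\nu^{8\rho}$. All these bounds are at most $n^{-\beta}$.

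For (iv), grow a subgraph $H$, starting from the node set $U$. While some $s\notin H$ is not tame, do the following.

If $s$ is within distance $r+1-\rho$ of $H$, add a shortest path from $s$ to $H$. The expected number of possible additions of this form is at most $n^{5\beta-1}\nu^{r-\rho}\le n^{-\beta}$.

Otherwise, two paths of length at most $r+1$ from $s$ to $U$ separate before reaching $H$. Add the first, up to its first visit to $H$. Then add the second, from the point of separation until it next meets the enlarged graph. The expected number of possible additions of this form is at most $n^{5\beta}(\nu^r/n)^2\le n^{-\beta}$.

The probability that $\lceil5/\beta\rceil$ successive additions are possible for some $U$ is thus at most $n^{3-5+o(1)}$. When the process stops sooner, $H$ has $O(\ln n)$ nodes and contains every marked node that is not tame. ∎

For $s\in S$ define
$$\Phi_s(\zeta)=1-\sum_{t\le2k}f_s(t)(\sqrt\ell\,\zeta)^t.$$
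Under Lemma 2.4(i), the walks counted here meet no other marked node, so $|f_s(t)|\le\ell$. For $t\ge2$ the coefficient of $\zeta^t$ thus has absolute value at most $\eta^{t-2}$, and
$$\Phi_s(\zeta)\equiv1-\ell f_s(2)\zeta^2.\tag{5}$$
Call $s$ a *landmark* if $\ell f_s(2)$ is a unit, that is, if $\sum_{j\sim s}1/d_j\not\equiv0$. Let $W$ be the set of landmarks.

**Lemma 2.5.** *Almost surely, for each of the five primes, $\#W\ge n^{4\beta}/\ln n$, and for every unit $\zeta$ at most one $s\in S$ satisfies*
$$|\Phi_s(\zeta)|<\eta^{2k-2}.\tag{6}$$

*Proof.* By Lemma 2.3 and admissibility, each exposure leads to a degree in a prescribed residue class with probability at most $\theta=(1+o(1))\nu^{-a}$. This is bounded away from $1$. We stop any exposure that reveals a violation of Lemma 2.4(i) or (ii).

Expose the neighbors of the marked nodes in turn. Given the other neighbors of $s$, at most one residue for the degree of its last neighbor prevents $s$ from being a landmark. Chernoff's bound gives the first claim.

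For the second, fix $s\ne s'$ and suppose both satisfy (6) at $\zeta$. By (5), $\Phi'_{s'}(\zeta)$ is a unit. Hensel's lemma gives a root $\zeta_0$ of $\Phi_{s'}$ with $|\zeta-\zeta_0|<\eta^{2k-2}$. Hence $|\Phi_s(\zeta_0)|<\eta^{2k-2}$. Dropping higher terms, we obtain for every $1\le t\le k$
$$\Big|1-\sum_{t'\le2t}f_s(t')(\sqrt\ell\,\zeta_0)^{t'}\Big|<\eta^{2t-2}.\tag{7}$$

Expose the tree of depth $k$ around $s'$. This leaves at most two choices of $\zeta_0$, and we fix one. Now expose the tree around $s$ level by level. Every level is nonempty by Lemma 2.4(i) and (ii).

Let $y$ be the last node exposed at depth $t$. The only walk in (7) that depends on $y$ goes directly from $s$ to $y$ and back. Its probability is $b/d_y$, where $b$ is already known and $|b|=\ell$. Its term in (7) has absolute value exactly $\eta^{2t-2}$. So (7) permits at most one residue of $d_y$ modulo $\ell$.

All $k$ conditions therefore hold with probability at most $\theta^k=n^{-a/30+o(1)}$. There are at most $2n^{10\beta}$ choices of $s,s',\zeta_0$, and $a/30>11\beta$. ∎

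Write $S^+$ for the marked nodes together with their neighbors.

**Lemma 2.6.** *Almost surely $G$ is connected, and the following holds for each of the five primes. If $jy$ is an edge, $j,y\notin S^+$, and $y$ is not light, then at least $n^{2\beta/3}$ landmarks are reached from $j$ by paths of length $r$ beginning with $jy$.*

*Proof.* Expose the pairs at $S$. By Lemmas 2.4 and 2.5 we may assume that marked nodes have disjoint closed neighborhoods and no light neighbors, and that $\#W\ge n^{4\beta}/\ln n$. For each landmark, choose one unpaired half-edge at one of its neighbors, and call it a *target*.

Fix a half-edge at $j$ and expose its partner, at a node $y$ as in the statement. Declare $j$, $y$, $S^+$ and the light nodes *seen*. Level $1$ consists of the other half-edges at $y$. To form level $t+1$, expose the unpaired half-edges of level $t$ in turn. An exposure is *clean* if it reaches an unseen node. That node then becomes seen, and its other half-edges join level $t+1$. An unclean exposure adds nothing, and removes at most one further half-edge from level $t$ or $t+1$.

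Let $h_t$ be the size of level $t$ when its turn begins. We discard any surplus so that $h_t\le n^{1-3\beta}$, and we stop at level $r-2$. Lemma 2.3 applies throughout.

Before $h_t$ first reaches $h_*=(\Delta\ln n)^4$, there are $n^{o(1)}$ exposures. Each is unclean with probability at most $n^{-1/2-\beta+o(1)}$. Except with probability $n^{-1-2\beta+o(1)}$, at most one is unclean, and then $h_t\ge\frac35(\delta-1)^t$ during this phase. Since $\nu\le(\delta-1)^{2/a}$, the phase ends at a level $t_0$ with $\nu^{t_0}=n^{o(1)}$.

Afterwards, each exposure is unclean with probability at most $n^{-3\beta+o(1)}$. It adds between $0$ and $\Delta$ half-edges, with conditional mean $(1+o(1))\nu$. Apply Azuma's inequality to both counts, with deviation $h_t/\ln n$. Except with probability $e^{-\Omega(\ln^2n)}$, each level is at least $(1-o(1))\nu$ times the previous one, before discarding. Hence $h_{r-2}\ge n^{1-3\beta-o(1)}$.

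Each exposure so far used a target with probability at most $n^{5\beta-1+o(1)}$. By Chernoff's bound, at most $n^{3\beta}$ targets have been used. Expose the remaining targets in turn. Each exposure uses at most two targets, and reaches level $r-2$ with probability at least $n^{-3\beta-o(1)}$. By Chernoff's bound again, at least $n^{\beta-o(1)}$ do so. Both bounds fail with probability at most $e^{-n^{\beta/2}}$. Each success gives a path of length $r$ to a different landmark. A union bound over the $n^{1+o(1)}$ initial half-edges proves the claim.

For connectivity, start afresh with explorations from two non-light nodes, without exposing $S$. Run both initial phases, then both later phases, stopping if the explorations meet. If they do not meet, their last levels have size $n^{1-3\beta-o(1)}$, and a pair joins these levels except with probability $e^{-\sqrt n}$. Fix one starting node and take a union bound over the other. Finally, every light node has a non-light neighbor. ∎

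Call a graph *typical* if it satisfies the conclusions of Lemmas 2.4–2.6. The next subsection and Theorem 2.9 are deterministic statements about typical graphs.

### 2.3 Spectral weights and graph distances

Fix one of the five primes. Let $\Lambda$ be the set of eigenvalues of $\mathbf T$ with $|\lambda|=1/\eta$. For $\lambda\in\Lambda$ write $1/\lambda=z=\sqrt\ell\,\zeta$, so that $\zeta$ is a unit.

**Lemma 2.7.** *In a typical graph, every $\lambda\in\Lambda$ is simple. It has a unique* center *$s\in W$ at which its eigenvector can be normalized so that*
$$\phi_s=1,\qquad\max_i|\phi_i|=1,\qquad|\phi_{s'}|\le\eta^{R-2k}\quad(s'\in S\setminus\{s\}).$$
*Every landmark is the center of exactly two eigenvalues. Moreover,*
$$|w_i(\lambda)|=\ell\,|\phi_i|^2\qquad(i\notin S).\tag{8}$$

*Proof.* Let $\phi=z\mathbf T\phi$ be nonzero. Unmarked degrees are units, so
$$|\phi_i|\le\eta\max_{j\sim i}|\phi_j|\qquad(i\notin S).\tag{9}$$
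The maximum of $|\phi|$ is therefore attained at a marked node $s$. Scale so that $\phi_s=1$.

Iterate the eigenvalue equation, stopping each walk when it next visits $S$. This gives
$$\phi_i=\sum_{s'\in S}H_{is'}\phi_{s'},\qquad H_{is'}=\sum_{t\ge1}z^t\,P[u_t=s',\ u_1,\dots,u_{t-1}\notin S\mid u_0=i],\tag{10}$$
where $(u_t)$ is the walk. A walk of length $t$ contributes a term of absolute value $\eta^t/|d_i|$, so the series converge and the remainders vanish.

For distinct marked nodes, $|H_{s's''}|\le\eta^{R-2}$. Consequently every $s'\in S$ satisfies
$$|(1-H_{s's'})\phi_{s'}|\le\eta^{R-2},\qquad|1-H_{s's'}-\Phi_{s'}(\zeta)|\le\eta^{2k-1}.$$
Taking $s'=s$ shows that $s$ satisfies (6). By (5) it is a landmark, and by Lemma 2.5 it depends only on $\lambda$. For $s'\ne s$, the same lemma gives $|1-H_{s's'}|\ge\eta^{2k-2}$, and so $|\phi_{s'}|\le\eta^{R-2k}$. No nonzero eigenvector of $\lambda$ vanishes at $s$, so $\lambda$ is simple.

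Let $\lambda,\lambda'$, possibly equal, both have center $s$. By (10), $\phi_j=z/d_j+O(\eta^2)$ for $j\sim s$, where $O(\eta^t)$ denotes a term of absolute value at most $\eta^t$. Outside the closed neighborhood of $s$ we have $|\phi_j|\le\eta^2$. Thus
$$\langle\phi,\phi'\rangle=d_s\big(1+\ell f_s(2)\zeta\zeta'\big)+O(\eta^3).$$
By (5), $\ell f_s(2)\zeta^2\equiv1$ and $\zeta'\equiv\pm\zeta$. If $\zeta'\equiv\zeta$, the inner product has absolute value $|2d_s|=\eta^2$, and orthogonality forces $\lambda=\lambda'$. So each landmark is the center of at most two eigenvalues. Also $|\langle\phi,\phi\rangle|=1/\ell$, which with (2) gives (8).

It remains to count $\Lambda$. Expand
$$\chi(\zeta)=\det(\mathbf I-\sqrt\ell\,\zeta\,\mathbf T)\tag{11}$$
over families of disjoint directed cycles, an edge counting as a cycle of length two. A family covering $t$ nodes, $b$ of them marked, contributes a coefficient of absolute value $\eta^{t-2b}$. Marked nodes are at distance at least $3$. Hence $b\le t/2$, with equality only when every cycle is an edge at a marked node. It follows that
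$$\chi(\zeta)\equiv\prod_{s\in S}\big(1-\ell f_s(2)\zeta^2\big).$$
So $\chi$ has exactly $2\#W$ unit roots, and every landmark is a center twice. ∎

Call a node *remote* if its distance from $S$ is at least $\rho$. Define
$$\Lambda_t(i)=\{\lambda\in\Lambda:\ |w_i(\lambda)|\ge\ell^{1-t}\}.$$
By (1), this set is determined by the FRTD of $i$. For $i\notin S$, membership is equivalent to $|\phi_i|\ge\eta^t$.

**Theorem 2.8.** *In a typical graph, let $\lambda\in\Lambda$ have center $s$, let $i$ be remote, and let $t\le r+1$.*

1. *If $\lambda\in\Lambda_t(i)$, there is a path of length at most $t$ from $i$ to $s$ along which $|\phi|$ grows by a factor of at least $1/\eta$ at every step.*
2. *If $i$ is at distance $t$ from $s$ and the shortest path is unique, then $|w_i(\lambda)|=\ell^{1-t}$.*

*Proof.* For (i), use (9) to move to a neighbor with at least $1/\eta$ times the current value of $|\phi|$. Since $|\phi|\le1$, we reach a marked node $s'$ within $t$ steps. We need at least $\rho$ steps, so $|\phi_{s'}|\ge\eta^{r+1-\rho}>\eta^{R-2k}$ by (3). Hence $s'=s$.

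For (ii), the shortest path avoids the other marked nodes, since otherwise its length would be at least $\rho+R>r+1$. It contributes a term of absolute value $\eta^t$ to $H_{is}$, and all other walks contribute less. In (10), the other marked nodes contribute at most $\eta^{\rho+R-2k}<\eta^t$. So $|\phi_i|=\eta^t$, and (8) applies. ∎

### 2.4 Equivalence and isomorphism

When there are several shortest paths their contributions can cancel, and a spectral weight then overstates the distance. The auxiliary node $v$ in the following test accounts for this.

**Theorem 2.9.** *In a typical graph, let $i\ne j$, with $j$ not light. Then $i\sim j$ if and only if there is a node $v$ such that*
$$\#\Big(\Lambda_r(j)\setminus\big(\Lambda_{r+1}(i)\cup\Lambda_{r-1}(v)\big)\Big)\le n^{\beta/2}\tag{12}$$
*holds for at least four of the five primes.*

*Proof.* Suppose $i\sim j$. The ball of radius $\rho$ around $i$ has at most one cycle. If there is one and it uses $ij$, let $v$ be the other neighbor of $j$ on it. Otherwise choose $v$ arbitrarily. By Lemma 2.4(i), $i$ and all its neighbors are remote for at least four primes. Fix such a prime.

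Take $\lambda\in\Lambda_r(j)\setminus\Lambda_{r+1}(i)$ whose center $s$ is tame for $\{i\}$. Then
$$\Big|\sum_{j'\sim i}\phi_{j'}\Big|=|\phi_i|/\eta<\eta^r\le|\phi_j|.$$
So another neighbor $j'$ of $i$ has $|\phi_{j'}|\ge|\phi_j|$. Theorem 2.8(i) gives paths of length at most $r$ from $j$ and from $j'$ to $s$. Since $|\phi|$ increases along them, neither contains $i$, and the second does not contain $j$.

Prepend $i$ to both paths. By tameness they share their last $r+1-\rho$ edges, so they meet again within $\rho$ steps of $i$ along each. This produces a cycle in the ball containing $i$, $j$ and the node that follows $j$ on the first path. That node must be $v$. Hence $|\phi_v|\ge\eta^{r-1}$, and $\lambda\in\Lambda_{r-1}(v)$.

Only eigenvalues with centers that are not tame remain in (12). There are $O(\ln n)$ of them, so (12) holds.

Conversely, suppose $i\not\sim j$, and let $v$ be any node. Each node fails to be remote for at most one prime. So $i,j,v$ are all remote for at least two primes. We show that (12) fails for each such prime.

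Let $B$ be the ball of radius $2\rho$ around $j$. As $B$ has at most one cycle, all but at most two neighbors of $j$ lie in components of $B-j$ that are trees joined to $j$ by a single edge. At most two of these components contain $i$ or $v$, and at most one neighbor of $j$ is light. Since $d_j\ge6$, some non-light neighbor $y$ lies in such a component $C$ containing neither $i$ nor $v$.

By Lemmas 2.6 and 2.4(iv), more than $n^{\beta/2}$ landmarks are tame for $\{i,j,v\}$ and are reached by a path of length $r$ beginning with $jy$. Let $s$ be one of them, and let $x\in C$ be the node $\rho-1$ steps from $j$ on that path.

Every path of length at most $r+1$ from $s$ to $i$, $j$ or $v$ reaches $x$ at step $r+1-\rho$. It then has at most $\rho$ steps left, so it stays in $B$. Its endpoint is outside $C$, so it must follow the unique route through $C$ to $j$, arriving at step $r$. Therefore:

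- the shortest path from $s$ to $j$ is unique and has length $r$;
- the distance from $s$ to $v$ is at least $r$;
- the distance from $s$ to $i$ is at least $r+2$, because $i\not\sim j$.

By Theorem 2.8, both eigenvalues centered at $s$ belong to the set in (12). So (12) fails. ∎

We can now prove the main result. The competing graph $G'$ in its statement is arbitrary.

**Theorem 2.10.** *Fix $a$ and $\beta$ as in Definition 2.2. There is $c>0$ such that the following holds for all large $n$. Let $G$ be uniform among graphs with an admissible degree sequence satisfying $\Delta\le n^c$, and put $K=\lceil n^{6\beta}\rceil$. With probability at least $1-n^{-\beta/2}$, $G$ is connected and:*

1. *If a graph $G'$ on the same nodes has the same values $\mu_i,f_i(1),\dots,f_i(K)$ for every $i$, then $G'=G$. In particular, every FRTD-preserving bijection from $G$ to another graph is an isomorphism.*
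2. *No two nodes of $G$ have the same FRTD.*
3. *A deterministic polynomial-time algorithm, depending only on $a$ and $\beta$, recovers $G$ from the values in (i).*

*Proof.* It suffices to treat $\Delta=n^{o(1)}$. Indeed, if no $c$ worked, there would be a sequence of counterexamples with $n\to\infty$ and $\ln\Delta/\ln n\to0$.

Suppose $G$ is typical. Lemma 2.1 gives its degrees, and hence $r$, the light nodes and the five primes. By Appendix B, the sets in (12) can be computed in polynomial time from the first $K$ terms of the FRTDs. Two light nodes are never adjacent, and Theorem 2.9 decides every other pair. This proves (iii). It also shows that distinct typical graphs with the given degrees have distinct data.

By Lemma 2.1, any graph sharing its data with a typical graph has the given degrees. Each atypical graph shares its data with at most one typical graph. So the number of typical graphs for which (i) fails is at most the number of atypical graphs with these degrees. The probability that $G$ is atypical or fails (i) is thus at most $2n^{-\beta+o(1)}$.

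Finally, let $G$ be typical and satisfy (i), and suppose $f_i=f_j$ with $i\ne j$. Exchanging these two labels preserves the data, so it is an automorphism. Hence $i$ and $j$ have the same neighbors apart from each other. If they are light, this contradicts Lemma 2.4(ii). Otherwise they have at least five common neighbors, contradicting Lemma 2.4(iii). ∎

## 3. Random network models

We now verify admissibility in two standard models. *With high probability* means with probability tending to one.

### 3.1 Erdős–Rényi graphs

We use two results about short intervals. For all large $x$, the interval $[x-x^{0.525},x]$ contains a prime [3], and the interval $(x,x+x^{1/2}]$ contains an integer with a prime factor larger than $x^{0.7}$ [2].

**Corollary 3.1.** *For every $\varepsilon>0$ there is $c>0$ with the following property. If*
$$(\tfrac12+\varepsilon)\ln n\le np\le n^c,$$
*then with high probability the giant component of $G(n,p)$ satisfies conclusions (i)–(iii) of Theorem 2.10, with $K\le n^\varepsilon$.*

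*Proof.* Delete the isolated nodes. Given its degrees, the remaining graph is uniform. It is enough to show that these degrees are admissible with high probability, since Theorem 2.10 then also shows that the remaining graph is connected.

Take $a=1/3$ and $\beta=\min(\varepsilon/7,1/1200)$. Choose $c\le\beta/10$ to be less than half the constant in Theorem 2.10. Put
$$d=np,\qquad y=\sqrt{d\ln n}\le\sqrt2\,d,\qquad I(x)=x\ln(x/d)-x+d.$$
By the Chernoff and Bernstein bounds, with high probability $2m\ge nd/2$ and all degrees lie in $[d-3y,d+3y]$. Then $\nu\le\Delta\le6d$.

The expected number of nodes of degree at most $\sqrt d$ is at most $ne^{-(1-o(1))d}$. With high probability there are at most $n^{1/2-\varepsilon/2}$ of them. This verifies the condition on light nodes, and shows that $(1-o(1))n$ nodes remain.

Let $N_x$ count the nodes of degree $x$. Uniformly for $1\le x\le6d$,
$$\mathbb EN_x=\Theta\big(nx^{-1/2}e^{-I(x)}\big),\qquad\operatorname{Var}N_x\le\mathbb EN_x+O(d/n)(\mathbb EN_x)^2.$$
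The first estimate is Stirling's formula. The second follows by conditioning on whether two given nodes are adjacent. By Chebyshev's inequality, with high probability every $N_x$ is $O(n/\sqrt d)$.

Define $d<x_1<x_2$ by $I(x_1)=(1-4.8\beta)\ln n$ and $I(x_2)=(1-4.2\beta)\ln n$. Then $x_2\le d+3y$. Since $I'(x)\le3y/d$ on $[x_1,x_2]$, we have $x_2-x_1\ge\beta y/5$. For any five prescribed integers $x\in[x_1,x_2]$, Chebyshev's inequality gives $n^{4.1\beta}\le N_x\le n^{4.9\beta}$ with high probability.

If $y\ge d^{0.6}$, choose five primes in $[x_1,x_2]$ by [3]. Convexity gives $I(2x_1)\ge2I(x_1)$, so with high probability $\Delta<2x_1$.

If $y<d^{0.6}$, choose five integers in $[x_1,x_2]$, each with a prime factor $\ell>d^{0.7}$, by [2]. Here $\ell>6y+1$, so each prime has only one multiple in $[d-3y,d+3y]$, and the five primes are distinct.

In both cases $\ell>\sqrt\Delta$, and $S_\ell$ consists of the nodes of one chosen degree. Each residue class contains at most two degree values. It therefore carries a fraction $O(d^{-1/2})\le\nu^{-1/3}$ of the total degree. ∎

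Appendix A shows that the lower bound on $np$ cannot be improved by more than a constant factor.

### 3.2 Bounded mean degree

**Corollary 3.2.** *Let $(q_x)$ be a distribution on $\{6,7,\dots\}$ such that $-\ln q_x$ is regularly varying with index $\alpha>0$. Draw $n$ independent degrees from it, conditioned on an even sum, and let $G$ be uniform with these degrees. For every $\varepsilon>0$, with high probability $G$ satisfies conclusions (i)–(iii) of Theorem 2.10, with $K\le n^\varepsilon$.*

This includes distributions with Poisson, geometric and stretched exponential tails.

*Proof.* The parity condition has probability tending to $1/2$, so it may be ignored. Choose integers $x_n$ with $-\ln q_{x_n}\sim\ln n$. Then $x_n=(\ln n)^{1/\alpha+o(1)}$. With high probability $\Delta<1.1x_n$, and such a sequence with even sum is graphical for large $n$.

In probability, $\nu$ tends to a constant $\nu_0$. Modulo any prime larger than $0.6x_n$, the largest fraction of the total degree in one residue class tends to
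$$\theta_0=\max_x xq_x\Big/\sum_x xq_x<1.$$
Choose $a$ so small that $\nu_0^a<\min(6,1/\theta_0)$. Then no node is light, and the residue condition holds for these primes.

Choose $\beta\le\min(a/400,\varepsilon/7)$ with $(1-4.8\beta)^{1/\alpha}>0.6$. By the prime number theorem there are five primes with $(\ell/x_n)^\alpha\in[1-4.8\beta,1-4.2\beta]$. For each, $2\ell>\Delta$, so $S_\ell$ is the set of nodes of degree $\ell$. Its size is concentrated around $nq_\ell=n^{1-(\ell/x_n)^\alpha+o(1)}$, as required. ∎

## 4. Discussion

For the networks considered here, FRTD equivalence is isomorphism, and the embedding can be reversed efficiently. Although FRTDs were proposed as a description of roles rather than proximity [11], their exact values contain every edge. This is consistent with the experiments in [11]. Those experiments use total variation distance, which is insensitive to divisibility. For the same reason our algorithm needs exact rational input, and we make no claim about noisy data.

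The method needs primes that divide a small but nonzero share of the degrees, and it needs a large diameter. It therefore does not cover regular graphs or the dense model $G(n,1/2)$, for which the conjecture in [11] is phrased. We have not optimized $c$ or the minimum degree six. We also leave open the behavior of the giant component for $np$ between $\frac1{38}\ln n$ and $\frac12\ln n$.

## Appendix A. Giant components with FRTD twins

We combine an identity of Benjamini, Kozma, Lovász, Romik and Tardos [4] with the exchange of pendant trees used by Schwenk [10] and Cvetković [5].

**Proposition A.1.** *Fix $\varepsilon>0$. If $1+\varepsilon\le np\le\frac1{38}\ln n$, then with high probability the giant component of $G(n,p)$ is FRTD-equivalent to a connected graph that is not isomorphic to it.*

*Proof.* Consider three branches that can hang from a node $x$: a leaf, a star with three leaves attached by its center, and a path on three nodes attached by an end. After the walk steps into the branch, the time to reach $x$ has generating function, respectively,
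$$z,\qquad\frac z{4-3z^2},\qquad\frac{z(2-z^2)}{4-3z^2}.$$
As observed in [4],
$$z+2\cdot\frac z{4-3z^2}=3\cdot\frac{z(2-z^2)}{4-3z^2}.$$
Let bundle $\mathsf A$ consist of a leaf and two stars, and bundle $\mathsf B$ of three paths. Each has nine nodes and three edges to $x$, and an excursion into either has the same duration in law. Replacing one bundle by the other therefore preserves the FRTD of every node outside it.

Give a root two children $x,y$, and hang $\mathsf{AA}$ from $x$ and $\mathsf{BB}$ from $y$. This tree has $39$ nodes. Suppose a graph $G$ contains it as a pendant tree, so that only the root has further edges. Form $G'$ by exchanging one bundle at $x$ with one at $y$.

Nodes outside the four bundles keep their FRTDs. For a node inside a bundle, replace the other three bundles by $\mathsf A$, which does not change its FRTD. The resulting graph, rooted at that node, is the same up to isomorphism whether we start from $G$ or $G'$. So $G$ and $G'$ are FRTD-equivalent. They are not isomorphic, because $G'$ has one fewer node with at least six neighbors of degree two.

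Finally, Corollary 2.5 of [12] states the following. If $np>1$ is bounded away from $1$ and $np\le\ln n/(t-1)+\ln\ln n-\omega(1)$, then with high probability the giant component contains any fixed rooted tree on $t$ nodes as a pendant tree. Take $t=39$. ∎

## Appendix B. Computing with truncated FRTDs

Let $G$ be typical and fix one of the five primes. We show how to list $\Lambda$ and decide whether $\lambda\in\Lambda_t(i)$, for $t\le r+1$, from the first $K$ terms of the FRTDs.

Let $\chi$ be as in (11), and let $\chi_i$ be the same determinant with row and column $i$ deleted. With $z=\sqrt\ell\,\zeta$, we have the formal identities
$$\chi=\exp\Big(-\sum_{t\ge1}\operatorname{tr}(\mathbf T^t)\frac{z^t}t\Big),\qquad\chi_i=\frac\chi{1-F_i(z)}.$$
Together with (1), they give the truncations $\tilde\chi,\tilde\chi_i$ at degree $K$ in polynomial time. The cycle expansion in Lemma 2.7 applies to both determinants. It shows that all their coefficients have absolute value at most $1$, and that the omitted ones have absolute value at most $\epsilon=\eta^{K-2\#S}$.

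Let $\zeta_0$ be the root of $\chi$ corresponding to $\lambda\in\Lambda$. Taking residues in (1) gives $w_i(\lambda)=-\chi_i(\zeta_0)/(\zeta_0\chi'(\zeta_0))$. Hence
$$\lambda\in\Lambda_t(i)\iff|\chi_i(\zeta_0)|\ge\ell^{1-t}|\chi'(\zeta_0)|.\tag{13}$$

Two unit roots with the same center differ by a unit. Roots with different centers are at least $\eta^{2k-2}$ apart, since otherwise both centers would satisfy (6) at one point. All remaining roots lie outside the unit disc. Factoring $\chi=\prod_\alpha(1-\zeta/\zeta_\alpha)$ therefore gives
$$|\chi'(\zeta_0)|\ge\gamma:=\eta^{4k\#S}.$$
Since $K\ge n^{6\beta}$ and $\#S\le n^{5\beta}$, we have $\epsilon<\gamma^2\ell^{-r}$ for large $n$.

By Hensel's lemma, $\tilde\chi$ has a root within $\epsilon/\gamma$ of $\zeta_0$. These roots are distinct for distinct $\zeta_0$. They are all the unit roots of $\tilde\chi$, because $\tilde\chi\equiv\chi$. Evaluating $\tilde\chi_i$ and $\tilde\chi'$ anywhere within $\epsilon/\gamma$ of $\zeta_0$ gives $\chi_i(\zeta_0)$ and $\chi'(\zeta_0)$ with error less than $\gamma\ell^{-r}$. Such an error does not affect (13).

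It remains to find the roots. Let $E=\mathbb Q_\ell(\sqrt\ell,\sqrt g)$, where $g$ is a quadratic non-residue modulo $\ell$. By (5), the residue of $\zeta_0$ lies in the residue field $\mathbb F_{\ell^2}$ of $E$. An automorphism over $E$ preserves both the center and the residue of $\zeta_0$. These determine $\zeta_0$ by the proof of Lemma 2.7, so $\zeta_0\in E$. The nearby root of $\tilde\chi$ also lies in $E$.

We may therefore find the unit roots of $\tilde\chi$ one $\sqrt\ell$-adic digit at a time. Split each retained disc into its $\ell^2$ subdiscs, and use the Newton polygon of the shifted polynomial to keep those containing a root. At most $2\#S$ discs are retained at each stage, and $K$ stages suffice. The whole computation takes polynomial time.

## References

1. J. Alt, R. Ducatez, and A. Knowles, *Localized phase for the Erdős–Rényi graph*, Communications in Mathematical Physics, 405 (2024).
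2. R. C. Baker and G. Harman, *Numbers with a large prime factor*, Acta Arithmetica, 73 (1995), pp. 119–145.
3. R. C. Baker, G. Harman, and J. Pintz, *The difference between consecutive primes, II*, Proceedings of the London Mathematical Society, 83 (2001), pp. 532–562.
4. I. Benjamini, G. Kozma, L. Lovász, D. Romik, and G. Tardos, *Waiting for a bat to fly by (in polynomial time)*, Combinatorics, Probability and Computing, 15 (2006), pp. 673–683.
5. D. Cvetković, *Constructing trees with given eigenvalues and angles*, Linear Algebra and its Applications, 105 (1988), pp. 1–8.
6. F. Fuhlbrück, J. Köbler, O. Verbitsky, and M. Zhukovskii, *Gathering information about a graph by counting walks from a single vertex*, arXiv:2409.03690 (2024).
7. P. Gao and Y. Ohapkin, *Subgraph probability of random graphs with specified degrees and applications to chromatic number and connectivity*, arXiv:2007.02216 (2020).
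8. C. Mathieu and H. Zhou, *A simple algorithm for graph reconstruction*, Random Structures & Algorithms, 63 (2023).
9. B. D. McKay, *Subgraphs of random graphs with specified degrees*, Congressus Numerantium, 33 (1981), pp. 213–223.
10. A. J. Schwenk, *Almost all trees are cospectral*, in New Directions in the Theory of Graphs, Academic Press, 1973, pp. 275–307.
11. V. Thapar, R. Lambiotte, and G. T. Cantwell, *Embedding networks with the random walk first return time distribution*, arXiv:2512.02694 (2025).
12. N. Van de Berg and A. Van Werde, *Are sparse graphs typically determined by their spectrum?*, arXiv:2602.22757 (2026).
13. Z. Xiang, *Almost all graphs are determined by their generalized spectrum*, arXiv:2610.11047 (2026).
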